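\documentclass[12pt]{article}
\usepackage[a4paper,total={6.6in,9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the existence of a Nash equilibrium\\ for AHEAD with discrete triggering times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textit{ad-hoc} electronic auction design (AHEAD) of Derchu, Guillot, Mastrolia and Rosenbaum, two investors control bounded order intensities and may trigger a publicly observed auction. The main theorem of these authors says that, when triggering times lie on a finite grid and may be randomised, backward induction yields a Nash equilibrium. We give a short and self-contained proof, which includes the existence of every object used by the induction. The game of intensities is solved from one order to the next by a fixed point, and these solutions are joined by a minimality argument. No backward stochastic differential equation or smoothing of the Hamiltonian is needed.
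\end{abstract}

\section{Introduction}

\subsection{The existing proof: smoothing and backward equations}

AHEAD is a trading mechanism proposed by \cite{DGMR}. Investors trade at a fixed price until one of them calls an auction, to which he must commit a minimal volume. The theoretical support for this design is Theorem 3.2 of that paper: if auctions can be called only at finitely many dates, a backward induction produces a mixed Nash equilibrium between a buyer and a seller. Their Theorem 3.1 adds that no randomisation is needed when the committed volume is zero.

The hard part is to solve the game of trading intensities, during the auction and between two dates. Best responses are bang-bang, so that each player's Hamiltonian is discontinuous in the value function of the other. For this step, Proposition 3.1 and Lemma 3.1 of \cite{DGMR} refer to the method of \cite{HM} and \cite{JMR}. One smooths the Hamiltonians, solves Lipschitz systems of backward stochastic differential equations (BSDEs), proves uniform estimates and identifies a limit. The rest of the proof uses a dynamic programming principle, an induction exchanging essential infima with conditional expectations, and an equivalence theorem for random stopping times. We know of no other proof.

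\subsection{One order at a time}

Until the next order arrives, the only source of randomness is a one-dimensional Brownian motion. If the costs that follow this order are given, the value of a pair of feedback intensities solves a \emph{linear} equation with a compact operator. A fixed point theorem then gives an exact equilibrium, with no approximation (Lemma \ref{lem:fixed}).

The number of orders is unbounded, so there is no last order from which to work backwards. We therefore attach a compact set of candidate costs to each history, and shrink these sets as far as consistency allows. They turn out to shrink to points (Lemma \ref{lem:tree}), and these points are equilibrium costs.

\subsection{Contribution and related work}

We prove Theorems 3.1 and 3.2 of \cite{DGMR} for all parameters of their model. One proposition covers both trading phases, and the equilibrium property follows by comparing two linear recursions. Apart from basic stochastic calculus, we use only the textbook theorems of Nash, of Kakutani--Fan--Glicksberg, and of measurable projection and selection.

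The argument also supplies a proof of Lemma 3.1 of \cite{DGMR}, which is stated there without one. In that lemma, terminal costs are merely measurable functions of a state which includes the accumulated trading costs. This goes beyond the statements in \cite{HM}, where the state is a non-degenerate diffusion, and in \cite{JMR}, where costs are quadratic in the numbers of orders. We do not revisit the $\varepsilon$-equilibria of \cite{DGMR}, and we claim nothing about triggering at arbitrary times.

The model and the backward induction are those of \cite{DGMR}. The passage from stopping probabilities to a randomised time is classical, see \cite{STV}. Lemma \ref{lem:fixed} combines known ideas: fixed points in a weak topology \citep{NR}, a pointwise equilibrium criterion for controlled jump rates \citep{Levy}, and the use of transition densities to turn weak convergence into strong convergence \citep{HLP}. Working with sets of continuation values goes back to \cite{MP} and \cite{APS}, see also \cite{Solan}. The existence theorem of \cite{MP} requires transitions that are continuous in total variation with respect to actions, which fails for weakly convergent intensities. We replace it by Lemma \ref{lem:tree}, whose use of minimality is borrowed from the theory of minimal upper semicontinuous maps \citep{Chr}.

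Section \ref{sec:model} recalls the model. Section \ref{sec:nash} states the result on intensities and deduces the theorem from it. That result is proved in the Appendix.

\section{Model}\label{sec:model}

We change the sign of the seller's gain in \cite{DGMR}, so that both players minimise. Superscripts $a,b$ refer to the players, and a symbol without its superscript denotes the pair.

\subsection{Framework}

Fix a horizon $T>0$, an auction duration $h>0$, bounds $0<\lambda_-<\lambda_+$ and $\lambda^0\in(0,\lambda_+)$. Under $\PP$, we are given a Brownian motion $W$ and two Poisson processes $\tilde N^a,\tilde N^b$ of rate $\lambda^0$, all independent. Their completed filtration is $(\mathcal F_t)_{t\le T+h}$. A jump of $\tilde N^i$ is an order sent by Player $i$.

Let $\mathcal U$ be the set of predictable processes with values in $[\lambda_-,\lambda_+]$. For $\lambda\in\mathcal U^2$, the probability $\PP^\lambda$ has density process
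\[
\Psi^\lambda_t=\exp\sum_{i=a,b}\Big(\int_0^t\log\frac{\lambda^i_w}{\lambda^0}\,d\tilde N^i_w-\int_0^t(\lambda^i_w-\lambda^0)\,dw\Big)
\]
with respect to $\PP$. Under $\PP^\lambda$, the process $W$ is an $(\mathcal F_t)$-Brownian motion and $\tilde N^i$ has intensity $\lambda^i$. We write $\E^\lambda_\eta$ and $\E_\eta$ for conditional expectations given $\mathcal F_\eta$ under $\PP^\lambda$ and $\PP$.

Let $\eta\le\eta'$ be stopping times and let $\xi\in L^2(\PP)$ be $\mathcal F_{\eta'}$-measurable. Then $\E^\lambda_\eta[\xi]=\E_\eta[\xi\Psi^\lambda_{\eta'}/\Psi^\lambda_\eta]$ involves $\lambda$ only on $(\eta,\eta']$, and
\begin{equation}\label{eq:L2}
|\E^\lambda_\eta[\xi]|^2\le \E_\eta\big[e^{c(\eta'-\eta)}|\xi|^2\big],\qquad c=2\lambda_+^2/\lambda^0.
\end{equation}
Indeed, $(\Psi_t^\lambda)^2=\Psi_t^{\lambda^2/\lambda^0}\exp\int_0^t\sum_i(\lambda^i_w-\lambda^0)^2/\lambda^0\,dw$. Hence $e^{-ct}(\Psi^\lambda_t)^2$ is a supermartingale, and \eqref{eq:L2} follows from the Cauchy--Schwarz inequality.

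\subsection{Objectives}

The efficient price is $P^*_t=P^*_0+\sigma W_t$ and the fixed price is $P$. As long as no auction has been triggered, the executed volumes and the accumulated costs are
\begin{equation}\label{eq:state}
\begin{gathered}
N^a_t=N^a_0+\int_0^t\one_{P>P^*_w}\,d\tilde N^a_w,\qquad N^b_t=N^b_0+\int_0^t\one_{P<P^*_w}\,d\tilde N^b_w,\\
L^i_t=L^i_0+q\int_0^t(v^iw-N^i_w)^2\,dw+\int_0^t|P-P^*_w|\,dN^i_w.
\end{gathered}
\end{equation}
Here $v^i$ is a target trading rate and $q>0$ is a penalty. We use \eqref{eq:state} to define the state $S_t=(P^*_t,N^a_t,N^b_t,L^a_t,L^b_t)$ for all $t\le T$, from an arbitrary deterministic $S_0$.

Auctions may open at the dates $t_k=k\delta$, $0\le k\le n=T/\delta$. An outcome at $t_k$ is a pair $d\in\{0,1\}^2$, where $d^i=1$ if Player $i$ triggers. We write $0$ for $(0,0)$. Suppose that $d\ne0$ and let $j$ be the opponent of $i$. The volume of Player $i$ in the auction is
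\[
D^i=\tilde N^i_{t_k+h}-\tilde N^i_{t_k}+\one_{k<n}\,d^i\big(\hat n(1-d^j)+\hat n_{ab}\,d^j\big),
\]
where $\hat n$ and $\hat n_{ab}$ are the commitments for triggering alone and simultaneously. With $K$ the slope of the market maker's supply, his cost per unit of time is
\[
C^i_{k,d}=\frac{L^i_{t_k}+qh\big(v^i(t_k+h)-N^i_{t_k}-D^i\big)^2+D^i(D^i-D^j)/K}{t_k+h}.
\]
This variable belongs to $L^2(\PP)$.

\subsection{The market takers}

Player $i$ has a private randomiser $z^i$, uniform on $(0,1]$ and independent of everything else. His \emph{strategy} consists of a stopping time $\tau^i$ with values in $\{t_0,\dots,t_n\}$ and of intensities $\lambda^i_{k,d}\in\mathcal U$. All of these may depend measurably on $z^i$. He uses $\lambda^i_{k,0}$ on $(t_k,t_{k+1}]$ if $\tau^a\wedge\tau^b>t_k$. If $\tau^a\wedge\tau^b=t_k$, the auction opens with outcome $d=(\one_{\tau^a=t_k},\one_{\tau^b=t_k})$. He then uses $\lambda^i_{k,d}$ on $(t_k,t_k+h]$ and pays $C^i_{k,d}$. His objective $J^i$ is the expectation of this payment under the resulting $\PP^\lambda$, averaged over $(z^a,z^b)$.

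\begin{remark}
In \cite{DGMR}, the equilibrium intensity is written as a single process which switches to the auction equilibrium at the triggering time. A deviation in the triggering time is valued by the equilibrium of the auction it opens. Players therefore observe, and respond to, when and by whom the auction is opened. The index $(k,d)$ makes this explicit. A single process in $\mathcal U$ is the case where $\lambda^i_{k,d}$ does not depend on $(k,d)$.
\end{remark}

\section{Nash equilibrium for the discretised game}\label{sec:nash}

We use the existence of mixed equilibria in finite games \citep{Nash} and the two following results, see \citet[Corollary 17.55]{AB} and \citet[Theorems 18.1 and 21.10]{Kechris}.

\begin{itemize}
\item[(FP)] A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and non-empty convex values, has a fixed point.
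\item[(MS)] Let $\mathsf X,\mathsf Y$ be standard Borel spaces, with a $\sigma$-finite measure on $\mathsf X$, and let $B\subset\mathsf X\times\mathsf Y$ be Borel. The projection of $B$ on $\mathsf X$ is Borel up to a null set, and there is a Borel map $\phi$ such that $(x,\phi(x))\in B$ for almost every $x$ in this projection.
\end{itemize}

\subsection{The game of intensities}

\begin{definition}\label{def:interval}
Let $0\le s<t\le T+h$ and let $\xi\in L^2(\PP;\R^2)$ be $\mathcal F_t$-measurable. A pair $\lambda^*\in\mathcal U^2$ is an equilibrium on $[s,t]$ for the cost $\xi$ if, for $i=a,b$,
\[
\E^{\lambda^*}_s[\xi^i]\le\E^{\lambda}_s[\xi^i]\quad\text{a.s.}
\]
whenever $\lambda\in\mathcal U^2$ differs from $\lambda^*$ only in component $i$. Its value is $\E^{\lambda^*}_s[\xi]$.
\end{definition}

\begin{proposition}\label{prop:interval}
Let $S$ be an $\mathcal F_s$-measurable random vector. Assume that $\xi\in L^2(\PP;\R^2)$ is a Borel function of $S$, of the times and senders of the orders in $(s,t]$, and of the values of $W-W_s$ at these times and at $t$. Then there is an equilibrium on $[s,t]$ for the cost $\xi$ whose value is a Borel function of $S$.
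\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Randomised and pure triggering times}

\begin{definition}
A pair of strategies is a mixed open-loop Nash equilibrium of the discretised game (mixed OLNED) if neither player $i$ can lower $J^i$ by changing his own strategy. It is a pure OLNED if, in addition, it does not depend on the randomisers.
\end{definition}

\paragraph{Backward induction.} For $p\in[0,1]^2$, let $\pi_d(p)=\prod_i\big(d^ip^i+(1-d^i)(1-p^i)\big)$ be the probability of the outcome $d$ when the players trigger independently with probabilities $p^a,p^b$. Consider pairs $\lambda_{k,d}\in\mathcal U^2$ and $\mathcal F_{t_k}$-measurable $p_k\in[0,1]^2$, with $p_n=(1,1)$. They define strategies, with triggering times
\begin{equation}\label{eq:tau}
\tau^i=\min\Big\{t_k:\ 1-\prod_{l\le k}(1-p^i_l)\ge z^i\Big\}.
\end{equation}
They also define, for $k=n,\dots,0$,
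\begin{equation}\label{eq:rec}
Q_{k,d}=\E^{\lambda_{k,d}}_{t_k}[C_{k,d}],\qquad U_k=\sum_d\pi_d(p_k)\,Q_{k,d},\qquad\text{where } C_{k,0}:=U_{k+1}.
\end{equation}
For $k=n$, only $d=(1,1)$ is considered. By \eqref{eq:L2}, all these variables are in $L^2(\PP)$. Algorithm 2 of \cite{DGMR} makes the following choices, successively for $k=n,\dots,0$.
\begin{itemize}
\item[(B1)] The pair $\lambda_{k,d}$ is an equilibrium for the cost $C_{k,d}$, on $[t_k,t_k+h]$ if $d\neq0$ and on $[t_k,t_{k+1}]$ if $d=0$.
\item[(B2)] If $k<n$, then $p_k$ is a.s.\ a mixed equilibrium of the $2\times2$ game with costs $(Q_{k,d})_d$.
\end{itemize}

\paragraph{Existence of an equilibrium.} Parts (i) and (ii) below form Theorem 3.2 of \cite{DGMR}, and part (iii) is their Theorem 3.1.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, the following holds for every initial state.
\begin{enumerate}[(i)]
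\item The choices (B1) and (B2) can be made, with $p_k$ and $U_k$ Borel functions of $S_{t_k}$.
\item For any choices satisfying (B1) and (B2), the intensities $\lambda_{k,d}$ and the times \eqref{eq:tau} form a mixed OLNED, with $J=U_0$.
\item If $\hat n=\hat n_{ab}=0$, the choices can be made so as to give a pure OLNED. In it, both players trigger at the first $t_k$ such that $U^i_k=Q^i_{k,(1,1)}$ for some $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We argue backwards in $k$. For $d\ne0$, the cost $C_{k,d}$ satisfies the assumption of Proposition \ref{prop:interval} with $S=S_{t_k}$. By \eqref{eq:state}, so does $C_{k,0}=U_{k+1}$, which is a Borel function of $S_{t_{k+1}}$. This gives (B1), with each $Q_{k,d}$ a Borel function of $S_{t_k}$. Nash's theorem and (MS) then give (B2).

(ii) We first note that $J=U_0$ for \emph{any} $(\lambda_{k,d},p_k)$, equilibrium or not. Under \eqref{eq:tau}, the set of $(z^a,z^b)$ for which the auction opens at $t_k$ with outcome $d$ has measure $\pi_d(p_k)\prod_{l<k}\pi_0(p_l)$. On this set, the intensities played are $\lambda_{0,0},\dots,\lambda_{k-1,0},\lambda_{k,d}$ in turn. Call their concatenation $\lambda^{(k,d)}$. Fubini's theorem gives
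\[
J=\sum_k\sum_{d\ne0}\E^{\lambda^{(k,d)}}\Big[C_{k,d}\,\pi_d(p_k)\prod_{l<k}\pi_0(p_l)\Big].
\]
By the tower property, this is the expression obtained for $U_0$ by unrolling \eqref{eq:rec}.

Now let Player $a$, say, deviate. By Fubini's theorem we may fix his randomiser. His triggering time $\bar\tau$ is then an ordinary stopping time, which is of the form \eqref{eq:tau} with $\bar p^a_k=\one_{\bar\tau\le t_k}$. Mark with a bar the quantities attached to the new pair of strategies. We show backwards in $k$ that $\bar U^a_k\ge U^a_k$. We have $\bar C^a_{k,d}\ge C^a_{k,d}$, with equality if $d\ne0$ and by the induction hypothesis if $d=0$. So (B1) gives $\bar Q^a_{k,d}\ge Q^a_{k,d}$, and
\[
\bar U^a_k\ \ge\ \sum_d\pi_d(\bar p^a_k,p^b_k)\,Q^a_{k,d}\ \ge\ U^a_k.
\]
The last step is (B2) if $k<n$, and is an equality if $k=n$. Thus $\bar J^a\ge J^a$.

(iii) The three costs $C_{k,d}$, $d\ne0$, now coincide, and we choose the same equilibrium for them. Take $p_k=(0,0)$ if $Q^i_{k,0}<Q^i_{k,(1,1)}$ for both players, and $p_k=(1,1)$ otherwise. Then (B2) holds, since at $(1,1)$ a single player cannot change the costs. The times \eqref{eq:tau} are those of the statement, and (ii) applies.
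\end{proof}

\begin{remark}
For $d\ne0$, we may instead apply Proposition \ref{prop:interval} to $(t_k+h)C_{k,d}-L_{t_k}$ with $S=(N^a_{t_k},N^b_{t_k})$. Up to the seller's sign, the values obtained are the functions $g^{\rm first}$, $g^{\rm second}$, $g^{\rm sim}$ and $g^{\rm T}$ of \cite{DGMR} at the dates $t_k$. They have quadratic growth by \eqref{eq:L2}.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop:interval}}\label{app}

Let $\gamma$ be the standard Gaussian law and let $\mu=du\otimes\gamma$ on $(0,1)\times\R$. On $\mathsf E=\{a,b\}\times(0,1)\times\R$, let $\nu$ be the product of the uniform law on $\{a,b\}$ and $\mu$. Put $\mathcal H=L^2(\nu;\R^2)$. Let $\mathcal L$ be the set of $\ell\in L^2(\nu)$ with values in $[\lambda_-,\lambda_+]$. With the weak topology, $\mathcal L$ is convex, compact and metrisable. For a function $A$ on $\mathsf E$, we write $A_j=A(j,\cdot,\cdot)$.

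\subsection{The game up to the next order}

Let $\eta$ be a stopping time with values in $[s,t]$. Let $\eta'$ be the time of the first order after $\eta$, or $t$ if there is none before $t$. On $\{\eta<t\}$, put
\[
r=t-\eta,\qquad X_u=(W_{\eta+ur}-W_\eta)/\sqrt{ur},\quad 0<u\le1.
\]
If the order is sent by Player $j$ at time $\eta'=\eta+ur<t$, its \emph{mark} is $e=(j,u,X_u)\in\mathsf E$. Given $\mathcal F_\eta$, and under any $\PP^\lambda$, each $X_u$ has law $\gamma$ and $X$ has transition operators
\[
\mathcal P_{u,u'}g(x)=\int g\big(x\sqrt{u/u'}+z\sqrt{1-u/u'}\big)\,\gamma(dz),\qquad u\le u'.
\]

The data of the game are $\theta=(r,G,A)\in\Theta=(0,t-s]\times L^2(\gamma;\R^2)\times\mathcal H$, and its cost is
\[
\Pi=A(e)\,\one_{\eta'<t}+G(X_1)\,\one_{\eta'=t}.
\]
For a feedback $\ell\in\mathcal L$, consider the linear equation with unknown $V\in L^2(\mu;\R^2)$
\begin{equation}\label{eq:V}
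V(u,\cdot)=\mathcal P_{u,1}G+\int_u^1\mathcal P_{u,u'}f(u',\cdot)\,du',\qquad f=r\sum_{j}\ell_j\,(A_j-V).
\end{equation}
Set $Z_j=A_j-V$ and $y(\theta,\ell)=\int G\,d\gamma+\int f\,d\mu$. Let $\mathcal N(\theta)$ be the set of $\ell\in\mathcal L$ such that, $\mu$-a.e.\ and for $i=a,b$,
\begin{equation}\label{eq:bang}
\ell_i=\lambda_-\ \text{ where } Z^i_i>0,\qquad \ell_i=\lambda_+\ \text{ where } Z^i_i<0.
\end{equation}

\begin{lem}\label{lem:fixed}
Equation \eqref{eq:V} has a unique solution and $y$ is continuous on $\Theta\times\mathcal L$. The correspondence $\mathcal N$ has non-empty values and closed graph.
\end{lem}

\begin{proof}
Write $\mathcal Rf$ for the integral term in \eqref{eq:V}. Each $\mathcal P_{u,u'}$ is a contraction of $L^2(\gamma)$, so the $m$-th power of the Volterra operator $V\mapsto r\mathcal R((\ell_a+\ell_b)V)$ has norm at most $(2r\lambda_+)^m/m!$. Hence \eqref{eq:V} has a unique solution, which stays bounded when $G$ and $A$ do.

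The operator $\mathcal R$ is compact. Indeed, $\mathcal P_{u,u'}$ multiplies the $k$-th Hermite polynomial by $(u/u')^{k/2}$. So $\mathcal R$ is the orthogonal sum over $k$ of the operators on $L^2(0,1)$ with kernels $\one_{u<u'}(u/u')^{k/2}$, whose Hilbert--Schmidt norms $(2k+2)^{-1/2}$ tend to $0$.

Let $(\theta_m,\ell_m)\to(\theta,\ell)$. The corresponding $f_m$ are bounded, so the $V_m$ are relatively compact in norm. Along a subsequence where $V_m\to V'$, the $f_m$ converge weakly to $r\sum_j\ell_j(A_j-V')$, because the $\ell_m$ are uniformly bounded. Thus $V'$ solves \eqref{eq:V}, and $V'=V$. This proves that $V$, in norm, and $y$ are continuous in $(\theta,\ell)$.

With $Z$ computed from $(\theta,\ell)$, let $\mathcal B(\theta,\ell)$ be the set of minimisers over $\mathcal L$ of $\ell'\mapsto\sum_i\int\ell'_iZ^i_i\,d\mu$. This function is linear in $\ell'$ and continuous in $(\theta,\ell,\ell')$. So $\mathcal B$ has closed graph and non-empty convex values. Since \eqref{eq:bang} means that $\ell\in\mathcal B(\theta,\ell)$, the graph of $\mathcal N$ is closed, and its values are non-empty by (FP).
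\end{proof}

\begin{lem}\label{lem:identity}
Let $G$, $A$ and $\ell$ be $\mathcal F_\eta$-measurable. For every $\lambda\in\mathcal U^2$, on $\{\eta<t\}$,
\begin{equation}\label{eq:identity}
\E^\lambda_\eta[\Pi]=y(\theta,\ell)+\E^\lambda_\eta\Big[\int_\eta^{\eta'}\sum_j(\lambda^j_w-\ell_j)\,Z_j\,dw\Big],
\end{equation}
where $\ell_j$ and $Z_j$ are evaluated at $(u,X_u)$ when $w=\eta+ur$. Moreover, with $\kappa=c-2\lambda^0$, every $(\theta,\ell)\in\Theta\times\mathcal L$ satisfies
\begin{equation}\label{eq:bound}
|y(\theta,\ell)|^2\le\int2\lambda^0r\,e^{\kappa ru}\,|A|^2\,d\nu+e^{\kappa r}\int|G|^2\,d\gamma.
\end{equation}
\end{lem}

\begin{proof}
Take the version of $V$ given by the right-hand side of \eqref{eq:V}, with $V(1,\cdot)=G$, and write $\eta'=\eta+u^*r$. All terms below are integrable given $\mathcal F_\eta$, since $X_u$ has law $\gamma$ and intensities are bounded. The strong Markov property of $W$ at $\eta'$ gives
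\[
y(\theta,\ell)=\E^\lambda_\eta\Big[G(X_1)+\int_0^1f(u,X_u)\,du\Big]
=\E^\lambda_\eta\Big[V(u^*,X_{u^*})+\int_\eta^{\eta'}\sum_j\ell_jZ_j\,dw\Big].
\]
On the other hand, $\Pi=V(u^*,X_{u^*})+\sum_j\int_{(\eta,\eta']}Z_j\,d\tilde N^j$ a.s. Replacing $d\tilde N^j$ by its compensator $\lambda^j_w\,dw$ in the expectation yields \eqref{eq:identity}.

For deterministic $(\theta,\ell)$, take $\eta=t-r$ and $\lambda^j_w=\ell_j(u,X_u)$. Then \eqref{eq:identity} and \eqref{eq:L2} give $|y(\theta,\ell)|^2\le\E[e^{c(\eta'-\eta)}|\Pi|^2]$. Under $\PP$, the mark has density $2\lambda^0re^{-2\lambda^0ru}$ with respect to $\nu$ on $\{\eta'<t\}$. The event $\{\eta'=t\}$ has probability $e^{-2\lambda^0r}$ and is independent of $X_1$. This gives \eqref{eq:bound}.
\end{proof}

\subsection{A lemma on trees}

Let $\TT_0$ be the space in which $S$ takes its values. Equip $\TT_m=\TT_0\times\mathsf E^m$ with the product $\nu_m$ of the law of $S$ and $\nu^{\otimes m}$, and let $\TT$ be the disjoint union of these measure spaces. The children of a history $H\in\TT_m$ are the points $(H,e)\in\TT_{m+1}$.

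\begin{lem}\label{lem:tree}
Let sets $\Phi_H(A)\subset\R^2$ be given for $H\in\TT$ and $A\in\mathcal H$, and let $\rho:\TT\to[0,\infty)$ be Borel. Assume that:
\begin{enumerate}[(a)]
\item the set $\{(H,A,z):z\in\Phi_H(A)\}$ is Borel, and its section at each $H$ is closed;
\item for a.e.\ $H$, we have $\rho(H,\cdot)\in L^2(\nu)$, and $\Phi_H(A)$ contains a point of norm at most $\rho(H)$ whenever $|A|\le\rho(H,\cdot)$.
\end{enumerate}
Then there is a Borel map $Y:\TT\to\R^2$ such that $|Y(H)|\le\rho(H)$ and $Y(H)\in\Phi_H(Y(H,\cdot))$ for a.e.\ $H$.
\end{lem}

\begin{proof}
A \emph{field} is a family $\Gamma$ of non-empty compact sets $\Gamma(H)\subset\{|z|\le\rho(H)\}$ with Borel graph. Put
\[
\mathcal S_\Gamma(H)=\{A\in\mathcal H:\ A(e)\in\Gamma(H,e)\text{ for a.e.\ }e\}.
\]
By (MS) and (b), this set is non-empty for a.e.\ $H$. Call $\Gamma$ \emph{stable} if, for a.e.\ $H$,
\[
\Phi_H(A)\cap\Gamma(H)\ne\emptyset\quad\text{for all }A\in\mathcal S_\Gamma(H).
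\]
By Fubini's theorem, changing $\Gamma$ on a null set does not affect stability, so we work up to null sets. The sets and distances below are defined by projections of Borel sets, and are therefore measurable by (MS).

\medskip\noindent\textit{Step 1: There is a minimal stable field.}
By (b), the field $\Gamma_1(H)=\{|z|\le\rho(H)\}$ is stable. A decreasing sequence of stable fields has a stable intersection, because the sets $\Phi_H(A)\cap\Gamma(H)$ are compact. Let $(B_l)$ be a countable base of open sets of $\R^2$, and define the size of $\Gamma$ as
\[
\sum_{l,m}2^{-l-m}\,\nu_m\{H:\Gamma(H)\cap B_l\ne\emptyset\}.
\]
The size is strictly increasing for inclusion up to null sets. Among the stable fields contained in $\Gamma_k$, choose $\Gamma_{k+1}$ with size within $1/k$ of the infimum. Then $\Gamma=\bigcap_k\Gamma_k$ is stable. Any stable field contained in $\Gamma$ has the same size, and so equals $\Gamma$ a.e.

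\medskip\noindent\textit{Step 2: A disc can be enforced by discs at the next level.}
Let $O(H)$, $H\in\TT_m$, be open discs with Borel centres and radii, such that $O(H)$ meets $\Gamma(H)$. We claim that there are discs with the same properties on $\TT_{m+1}$ such that, for a.e.\ $H\in\TT_m$ and all $A\in\mathcal H$,
\begin{equation}\label{eq:force}
A(e)\in\overline{O(H,e)}\ \text{ for a.e.\ }e\quad\Longrightarrow\quad\Phi_H(A)\cap\Gamma(H)\subset O(H).
\end{equation}

Let $F(H)$ be the set of $A$ such that $\Phi_H(A)$ meets the compact set $\Gamma(H)\setminus O(H)$. It is closed by (a). Let $(\alpha_l,\varepsilon_l)_l$ list the pairs made of an element of a countable dense subset of $\mathcal H$ and a positive rational. Put $\Delta_l(H,e)=\dist(\alpha_l(e),\Gamma(H,e))$. Say that $l$ \emph{suits} $H$ if
\[
\|\Delta_l(H,\cdot)\|\le\varepsilon_l\qquad\text{and}\qquad\|A-\alpha_l\|>2\varepsilon_l\ \text{ for all }A\in F(H),
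\]
with norms taken in $L^2(\nu)$. If there is some $A\in\mathcal S_\Gamma(H)\setminus F(H)$, then any $l$ with $\|A-\alpha_l\|\le\varepsilon_l<\dist(A,F(H))/3$ suits $H$.

Thus $\emptyset\ne\mathcal S_\Gamma(H)\subset F(H)$ at almost every $H\in\TT_m$ suited by no index. At these histories, replace $\Gamma(H)$ by the strictly smaller set $\Gamma(H)\setminus O(H)$. By definition of $F(H)$, the new set is non-empty and the stability condition still holds at $H$. It also holds elsewhere, since the sets $\mathcal S_\Gamma$ can only shrink. By minimality, these histories form a null set.

For any other $H$, take the first $l$ that suits it. Let $O(H,e)$ be the open disc with centre $\alpha_l(e)$ and radius $\Delta_l(H,e)+\varepsilon_l$. It meets $\Gamma(H,e)$. Any $A$ as on the left of \eqref{eq:force} satisfies $\|A-\alpha_l\|\le2\varepsilon_l$, so that $A\notin F(H)$. This proves the claim.

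\medskip\noindent\textit{Step 3: The minimal field consists of points.}
Let $Y$ be a Borel selection of $\Gamma$, and fix $m$ and $\varepsilon>0$. On $\TT_m$, let $O(H)$ be the open disc with centre $Y(H)$ and radius $\varepsilon$. Apply Step 2 repeatedly to define $O$ on all later levels. Replace $\Gamma$ by $\Gamma\cap\overline O$ on the levels $m,m+1,\dots$ simultaneously. The new field is stable: on these levels by \eqref{eq:force} and the stability of $\Gamma$, and on earlier levels because the sets $\mathcal S_\Gamma$ can only shrink. By minimality, $\Gamma\subset\overline O$ a.e.\ on $\TT_m$. As $m$ and $\varepsilon$ are arbitrary, $\Gamma=\{Y\}$ a.e. The stability of $\Gamma$ is then the assertion of the lemma.
\end{proof}

\subsection{Conclusion}

\noindent\textit{Step 1: The tree of orders.}
Let $\eta_0=s$ and $\eta_{m+1}=(\eta_m)'$. Almost surely, $\eta_m=t$ for all large $m$. On $\{\eta_m<t\}$, let $H_m\in\TT_m$ consist of $S$ and the marks of the first $m$ orders, and let $X^m$ be the process $X$ associated with $\eta_m$. The remaining time $t-\eta_m$ is a Borel function $r(H_m)$, with values in $(0,t-s]$. Each mark has a positive conditional density, so the law of $H_m$ on $\{\eta_m<t\}$ is equivalent to $\nu_m$.

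By the assumption on $\xi$, there is a Borel function $G$ such that $\xi=G(H_m,X^m_1)$ a.s.\ on $\{\eta_m<t=\eta_{m+1}\}$. Under $\PP$, the increments of $(W,\tilde N)$ after $\eta_m$ are independent of $\mathcal F_{\eta_m}$. So there is also a Borel function $\rho:\TT\to[0,\infty)$ such that
\[
\rho(H_m)^2=e^{c(t-\eta_m)}\,\E_{\eta_m}[|\xi|^2]\quad\text{on }\{\eta_m<t\}.
\]
The tower property gives, for a.e.\ $H$ and with $r=r(H)$,
\begin{equation}\label{eq:rho}
\rho(H)^2=\int2\lambda^0r\,e^{\kappa ru}\,\rho(H,\cdot)^2\,d\nu+e^{\kappa r}\int|G(H,\cdot)|^2\,d\gamma.
\end{equation}
In particular, $\rho(H,\cdot)$ and $G(H,\cdot)$ are square integrable outside a null set of histories, on which we reset $G(H,\cdot)$ to $0$.

\medskip\noindent\textit{Step 2: The intensities.}
Write $\theta(H,A)=(r(H),G(H,\cdot),A)$ and put
\[
\Phi_H(A)=\big\{y(\theta(H,A),\ell):\ \ell\in\mathcal N(\theta(H,A))\big\}.
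\]
By Lemma \ref{lem:fixed} and the compactness of $\mathcal L$, the correspondence $\theta\mapsto y(\theta,\mathcal N(\theta))$ has closed graph and non-empty values. This gives (a) in Lemma \ref{lem:tree}, and (b) follows from \eqref{eq:bound} and \eqref{eq:rho}. Let $Y$ be given by that lemma, and set $\theta_H=\theta(H,Y(H,\cdot))$. By (MS), there is a Borel map $H\mapsto\ell^H\in\mathcal L$ such that
\[
\ell^H\in\mathcal N(\theta_H)\quad\text{and}\quad y(\theta_H,\ell^H)=Y(H)\qquad\text{for a.e.\ }H.
\]
As $L^2(\nu)$ is separable, we may take $(H,e)\mapsto\ell^H(e)$ Borel, with values in $[\lambda_-,\lambda_+]$. Define
\[
\lambda^{*,j}_w=\ell^{H_m}_j(u,X^m_u)\qquad\text{for } w=\eta_m+u\,r(H_m)\in(\eta_m,\eta_{m+1}],\quad w<t,
\]
and $\lambda^{*,j}=\lambda_-$ outside $(s,t)$. These processes are predictable, so $\lambda^*\in\mathcal U^2$.

\medskip\noindent\textit{Step 3: Verification.}
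Put $Y_m=Y(H_m)$ on $\{\eta_m<t\}$ and $Y_m=\xi$ otherwise. Since $|Y|\le\rho$,
\[
\E\big[|Y_m|^2\one_{\eta_m<t}\big]\le e^{ct}\,\E\big[|\xi|^2\one_{\eta_m<t}\big]\longrightarrow0,
\]
so that $Y_m\to\xi$ in $L^2(\PP)$. On $\{\eta_m<t\}$, the variable $Y_{m+1}$ is the cost $\Pi$ of the game with data $\theta_{H_m}$. Elsewhere, $Y_{m+1}=Y_m$.

Let $\lambda\in\mathcal U^2$ differ from $\lambda^*$ only in component $i$. The $i$-th component of the integrand in \eqref{eq:identity} is then $(\lambda^i-\ell_i)Z^i_i$, which is non-negative by \eqref{eq:bang}. Hence $\E^\lambda_{\eta_m}[Y^i_{m+1}]\ge Y^i_m$, with equality if $\lambda=\lambda^*$. Iterating, and letting $m\to\infty$ with the help of \eqref{eq:L2}, we obtain
\[
\E^\lambda_s[\xi^i]\ \ge\ Y^i(S)\ =\ \E^{\lambda^*}_s[\xi^i].
\]
So $\lambda^*$ is an equilibrium on $[s,t]$, with value $Y(S)$. \qed

\end{document}
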